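# The Price of Orthogonality in Incremental Basis Replacement for Federated Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**—GradESTC compresses gradients by keeping $k$ orthonormal vectors at the server and overwriting some of them by index. We ask how many must be overwritten when the gradient subspace changes by only one dimension per round. A client that knows the future and may use arbitrary bases needs one. We prove that an orthonormal basis can follow every such stream with at most $r$ replacements per round **if and only if $k\le r(r+1)/2$**. The optimal average lies between the harmonic number $H_k$ and $\log_2(k+1)$. Any finite bound on the condition number already forces $H_k$, and $H_k$ is exact once that bound is at least $2\,k!$. With drift $d$, relative squared error $\varepsilon$, $s$ spare slots and $w$ rounds of lookahead, the optimal average is
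$$\Theta\Big(d\log\Big(1+\frac kp\Big)+\frac{dk}{p+dw}\Big),\qquad p=d+s+\varepsilon k .$$
If the error must be small in every direction, even a fixed tolerance costs $\Omega(d\log\log(k/d))$.

## I. Introduction

Uplink traffic limits federated learning, and low-rank compression reduces it by sending the coordinates of a gradient in a small basis. The basis is expensive to send as well. Zheng et al. [1] address this in GradESTC. The server stores a matrix $M$ with $k$ orthonormal columns. In each round the client names some columns, uploads their replacements, and sends the coefficients $M^\top G$ of its gradient matrix $G$. The retained columns are never rotated.

The design presumes that a slowly changing subspace can be followed by a slowly changing orthonormal basis. We examine this presumption:

> If the gradient subspace changes by only $d$ dimensions per round, how many basis vectors must be replaced?

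A client with no foresight and no error tolerance may have to replace all $k$, because the next subspace can meet the current one in a hyperplane containing no stored column.

Foresight does not remove the difficulty. Consider generic planes $V_0,V_1,\dots$ in $\mathbb R^3$. To replace only one vector per round, the basis of $V_t$ must lie on the two lines $V_{t-1}\cap V_t$ and $V_t\cap V_{t+1}$. These lines give a basis, but they are not perpendicular. An orthonormal basis therefore needs $3/2$ replacements per round on average.

We determine how this overhead grows with $k$. Our contributions are as follows:

- We find the exact optimal cap on replacements per round for $d=1$. It is $\lceil(\sqrt{8k+1}-1)/2\rceil$. For general drift it is $\sqrt{2kd}+O(d)$.
- We place the optimal average between $d\ln(1+k/d)$ and $d\log_2(1+k/d)$. We determine it exactly when the condition number need only be bounded independently of the stream.
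- We determine, up to absolute constants, the joint effect of reconstruction error, spare slots and lookahead.
- We show that a fixed tolerance on the total error makes the offline cost independent of $k$, whereas a small fixed tolerance in every direction does not.

## II. Related Work

*a) Basis Reuse and Recourse:* The savings of GradESTC are established experimentally in [1]. Edin et al. [2] calculate how long a basis must be reused to repay its transmission. The closest theoretical work is consistent low-rank approximation, due to Woodruff and Zhou [3]. They consider counting changed vectors, set this measure aside, and charge the squared Frobenius distance between projectors instead. On our streams that charge is at most $2d$ per round, so it does not detect the overhead studied here. Dynamic bases are also studied for matroids [4] and matrix columns [5], without an inner product. To our knowledge, the replacement cost of orthonormal or well-conditioned bases has not been studied.

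*b) Bases for Sequences of Subspaces:* For arbitrary bases, Gabriel's interval decomposition [6] answers our question, and the answer is $d$. Our dyadic upper bound applies the nested orthogonal complements of multiwavelets [7] along the time axis. A related construction orthonormalizes splines at logarithmic cost [8].

*c) Orthogonal Updates and Factorizations:* Standard low-rank updates [9], [10] allow all stored columns to change. Arends et al. [11] factor one unitary matrix into blocks of bounded size. Our problem also requires every intermediate matrix to span a prescribed subspace.

*d) Borrowed Techniques:* The refresh schedules in Theorem 2 come from broadcast scheduling [12], [13]. Its conditioning estimate uses Bang's sign argument [14] and an inequality from [15]. Charging costs to a binary tree of time intervals follows [16], [17], and our hard instance for this argument uses Jordan–Wigner matrices. The recursion in Theorem 4 resembles Davenport–Schinzel constructions [18].

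## III. Our Approach

A *stream of drift $d$*, where $1\le d\le k$, is a sequence of rank-$k$ matrices $G_0,\dots,G_T\in\mathbb R^{l\times m}$ whose column spaces satisfy
$$\dim(V_{t-1}\cap V_t)\ge k-d .$$
When needed, we put $V_t=V_T$ for $t>T$. Table I lists the notation.

**Table I: Key Notation**

| Symbol | Description |
|---|---|
| $V_t,\ P_t$ | Column space of $G_t$ and its orthogonal projector |
| $M_t$ | Stored matrix in round $t$, with unit columns |
| $r_t$ | Number of columns of $M_t$ absent from $M_{t-1}$ ($d_r$ in [1]) |
| $W_I$ | $\bigcap_{t\in I}V_t$, for an interval $I$ of rounds |
| $U\ominus U'$ | Orthogonal complement of $U'$ in $U$ |

Extending an interval by one round lowers $\dim W_I$ by at most $d$. For nonempty intervals $J\subseteq I$, this gives
$$\dim W_J-\dim W_I\le d\,(|I|-|J|). \tag{1}$$
In particular,
$$|I|\le\lceil j/d\rceil\quad\Longrightarrow\quad \dim W_I\ge k-j+1. \tag{2}$$

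### A. Staggered Replacement

The first construction keeps every round cheap. It rests on the following observation.

**Lemma 1.** *Let $R\subseteq V_t$ have dimension $n$, and let $1\le\lambda_j\le\lceil j/d\rceil$ be integers for $j\le n$. Then $R$ has an orthonormal basis with $v_j\in W_{[t,t+\lambda_j-1]}$.*

*Proof.* Choose $v_n,\dots,v_1$ in this order. By (2), the space $R\cap W_{[t,t+\lambda_j-1]}$ has dimension at least $n-j+1$. It therefore contains a unit vector orthogonal to the $n-j$ earlier choices. ∎

Let $n$ be the least integer with $\sum_{j\le n}\lceil j/d\rceil\ge k$. Put $\lambda_j=\lceil j/d\rceil$ for $j<n$, and $\lambda_n=k-\sum_{j<n}\lambda_j$.

**Algorithm 1: Staggered replacement**

1. Divide the $k$ slots into queues of lengths $\lambda_1,\dots,\lambda_n$.
2. Store an orthonormal basis of $V_0$ in which the $i$-th vector of each queue lies in $W_{[0,i-1]}$.
3. In each round $t\ge1$, discard the head of every queue. Let $R$ be the orthogonal complement in $V_t$ of the remaining vectors.
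4. Apply Lemma 1 to $R$, and append $v_j$ to queue $j$.

For Step 2, number the slots queue by queue. A slot in queue $j$ has number at least $j$ and must last at most $\lambda_j$ rounds, so Lemma 1 applies to $V_0$.

A vector appended to queue $j$ in round $t$ leaves in round $t+\lambda_j$. Thus every stored vector lies in the current subspace, and $M_t$ is an orthonormal basis of $V_t$ with $r_t\le n$.

### B. Dyadic Replacement

The second construction accepts occasional large uploads in return for a low average.

**Algorithm 2: Dyadic replacement**

1. Divide time into blocks of $n=2^a$ rounds, and bisect each block recursively.
2. Assign to each block $I$ an orthonormal basis of $W_I$.
3. Assign to each subinterval $J$ with parent $J'$ an orthonormal basis of $W_J\ominus W_{J'}$.
4. In round $t$, store the vectors assigned to the intervals containing $t$.

The stored vectors form an orthonormal basis of $V_t$. By (1), a proper subinterval $J$ receives at most $d|J|$ vectors. The intervals containing the block's first round receive $k$ in total. One block therefore costs at most
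$$k+\sum_{i<a}\Big(\frac n{2^i}-1\Big)d\,2^i=k+d(na-n+1). \tag{3}$$

### C. Compression Level

A GradESTC message contains $km+r_tl+k$ scalars [1], so $r_t$ controls its variable part.

Our lower bounds concern this message format, and a classical device avoids them. By Householder QR, at most $d$ reflections of $\mathbb R^k$, applied to $M_{t-1}$ on the right, rotate $V_{t-1}\ominus(V_{t-1}\cap V_t)$ into the first columns. The other columns then span the intersection. If the client may send these reflections, $d$ replacements and $dk$ additional scalars suffice, with no lookahead. The results below quantify the cost of omitting this instruction.

## IV. Replacement Analysis

*a) Notation and Assumptions:* The *average cost* of a strategy is
$$\limsup_{T\to\infty}\ \sup\ \frac1T\,\mathbb E\sum_{t=1}^T r_t .$$
The supremum is over all streams of drift $d$, with any $l$ and $m$, fixed independently of the strategy's randomness. The *peak cost* is the largest $r_t$ the strategy ever incurs.

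We consider three requirements.

**Model 1 (Exact).** The client knows the whole stream. The $k$ columns of $M_t$ span $V_t$, and $\sigma_{\max}(M_t)/\sigma_{\min}(M_t)\le\kappa$. The optimal costs are $\mathsf{avg}_\kappa$ and $\mathsf{peak}_\kappa$. Orthonormality is the case $\kappa=1$.

**Model 2 (Total Error).** The matrix $M_t$ has at most $k+s$ orthonormal columns and depends only on $G_0,\dots,G_{t+w}$ and internal randomness. In every round, with certainty,
$$\|G_t-M_tM_t^\top G_t\|_F^2\le\varepsilon\|G_t\|_F^2 .$$
Here $\varepsilon$ plays the role of $1-\delta^2$ in Assumption 4 of [1].

**Model 3 (Uniform Error).** The client knows the whole stream. The matrix $M_t$ has $k$ orthonormal columns, and $\|M_tM_t^\top-P_t\|_{\rm op}\le\theta$. Equivalently, every vector of $V_t$ is reconstructed with relative error at most $\theta$.

Finally, define
$$h(k,d)=\sum_{j=1}^k\frac1{\lceil j/d\rceil},\qquad\text{so that}\quad h(k,1)=H_k .$$

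*b) Main Results:*

**Theorem 1.** *If $r(r+d)\ge2kd$, then $\mathsf{peak}_1\le r$. If $r(r+2d-1)<2kd$, then $\mathsf{peak}_1>r$. Moreover, for almost every sequence of $k$-dimensional subspaces of $\mathbb R^{k+d}$, every choice of orthonormal bases satisfies*
$$\sum_{t=1}^T r_t(r_t+2d-1)\ge 2kdT-k(k-1). \tag{4}$$

**Theorem 2.** *For every finite $\kappa\ge1$,*
$$d\ln(1+k/d)\le h(k,d)\le\mathsf{avg}_\kappa\le d\log_2(1+k/d).$$
*If $2\,k!\le\kappa<\infty$, then*
$$\mathsf{avg}_\kappa=h(k,d),\qquad \mathsf{peak}_\kappa\le d\big(1+\lfloor\log_2\lceil k/d\rceil\rfloor\big).$$
*With no bound on the condition number, both costs equal $d$.*

**Theorem 3.** *Let $0\le\varepsilon\le1/2$, $0\le s\le k$, $0\le w\le\infty$ and $p=d+s+\varepsilon k$. Up to absolute constant factors, the optimal average cost in Model 2 is*
$$d\log\Big(1+\frac kp\Big)+\frac{dk}{p+dw}.$$

**Theorem 4.** *For $0<\theta\le1/32$, the optimal average cost in Model 3 is at least each of*
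$$\frac d2\min\Big\{\Big\lfloor\log_2\frac kd\Big\rfloor,\Big\lfloor\frac1{10\theta^2}\Big\rfloor\Big\}
\qquad\text{and}\qquad
\frac d{16}\Big\lfloor\log_2\log_2\frac{2k}d\Big\rfloor .$$

The proofs are in the Appendix. Two special cases follow immediately.

**Corollary 1.** *An orthonormal basis can follow every stream of drift one with at most $r$ replacements per round if and only if $k\le r(r+1)/2$.*

**Corollary 2.** *In Model 2 with no spare slots, the optimal average cost is $\Theta(\min\{k,d/\varepsilon\})$ without lookahead. With full lookahead it is $\Theta\big(d\log(1+\min\{k/d,1/\varepsilon\})\big)$.*

*c) Discussion:* The two overheads have different causes. The logarithmic average comes from conditioning, since it appears for every finite $\kappa$. The square-root peak needs the stronger requirement, since a large finite $\kappa$ makes the peak logarithmic too.

An orthonormal strategy cannot optimize both costs. By (4), peak cost $r$ forces average cost at least $2kd/(r+2d-1)$. For $d=1$, an average of $O(\log k)$ therefore requires bursts of $\Omega(k/\log k)$ vectors.

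GradESTC has neither spare slots nor lookahead. By Corollary 2, any such compressor that uses its message format and meets error target $\varepsilon$ pays $\Omega(\min\{k,d/\varepsilon\})$ on some stream. This holds however it generates candidates or scores them for eviction.

## V. Numerical Illustration

Table II evaluates the exact-tracking formulas at the basis sizes used in [1]. These are worst-case values, and no training experiments were run.

**Table II: Replacements per Round for Drift One**

| $k$ | 4 | 8 | 16 | 32 | 48 |
|---|---|---|---|---|---|
| Arbitrary bases, offline | 1 | 1 | 1 | 1 | 1 |
| Orthonormal average, lower bound $H_k$ | 2.08 | 2.72 | 3.38 | 4.06 | 4.46 |
| Orthonormal average, Algorithm 2 | 2.25 | 3.13 | 4.06 | 5.03 | 5.53 |
| Orthonormal peak, exact | 3 | 4 | 6 | 8 | 10 |
| Orthonormal, no lookahead | 4 | 8 | 16 | 32 | 48 |

## VI. Conclusion

A slowly changing subspace need not admit an equally slowly changing orthonormal basis. For unit drift, the peak cost is governed exactly by triangular numbers, and the average is within a factor $1/\ln2$ of the harmonic number. Theorem 3 gives the full trade-off with error, memory and lookahead up to constants.

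Two questions remain open. One is the leading constant of $\mathsf{avg}_1$. The other is the order of growth in Model 3 for small fixed $\theta$, which for $d=1$ lies between $\log\log k$ and $\log k$.

## Appendix: Proof of Theorems

A *stored vector* is a column together with a maximal interval of rounds in which it is present, called its *lifetime*. Apart from the columns of $M_0$, each stored vector costs one replacement. For orthonormal $M_t$, write $\hat P_t=M_tM_t^\top$.

All lower bounds use $G_t=P_t$, so we specify only the subspaces.

### A. Proof of Theorem 1

*Upper bound.* The sum $\sum_{j\le r}\lceil j/d\rceil$ is the piecewise linear interpolant, at multiples of $d$, of the convex function $r(r+d)/(2d)$. It is therefore at least that function. If $r(r+d)\ge2kd$, Algorithm 1 has at most $r$ queues.

*Lower bound.* Every sequence of $k$-dimensional subspaces of $\mathbb R^{k+d}$ has drift $d$. These sequences form a manifold of dimension $(T+1)kd$.

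We may assume that retained columns keep their slots. Fix sets of slots $S_1,\dots,S_T$ of sizes $r_1,\dots,r_T$. Consider all sequences of orthonormal $(k+d)\times k$ matrices in which $M_t$ agrees with $M_{t-1}$ outside $S_t$.

Given $M_{t-1}$, the new columns form an orthonormal $r_t$-frame in the orthogonal complement of the retained columns, which has dimension $r_t+d$. Such frames form a Stiefel manifold of dimension $r_t(r_t+2d-1)/2$. The matrix sequences thus form an iterated smooth fibre bundle of dimension
$$kd+\frac{k(k-1)}2+\frac12\sum_{t=1}^T r_t(r_t+2d-1).$$

If (4) fails, this is less than $(T+1)kd$. Taking column spaces is a smooth map, so its image has measure zero. There are finitely many choices of $S_1,\dots,S_T$, which proves (4).

If $r(r+2d-1)<2kd$ and $T$ is large, (4) forces some $r_t>r$. ∎

### B. Proof of Theorem 2

*Arbitrary bases.* Gabriel's theorem states that a finite path of finite-dimensional vector spaces and linear maps, with any orientations, is a direct sum of interval diagrams [6]. An interval diagram is one-dimensional with identity maps on an interval, and zero elsewhere. Apply it to
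$$V_0\hookleftarrow V_0\cap V_1\hookrightarrow V_1\hookleftarrow\cdots\hookrightarrow V_T .$$
Since the maps are inclusions, we obtain bases of $V_{t-1}$ and $V_t$ that share a basis of their intersection. Hence $r_t\le d$. The stream $V_t=\operatorname{span}(e_{dt+1},\dots,e_{dt+k})$ requires $d$ in every round.

*Lower bound for finite $\kappa$.* Fix $T$. Identify $\mathbb R^{k+d}$ with the polynomials in $z$ of degree below $k+d$, with orthonormal monomials. For $\eta>0$, let $V_t$ consist of the multiples of $(z-\eta t)^d$.

If $|I|=n$, then $W_I$ consists of the multiples of $\prod_{t\in I}(z-\eta t)^d$. As $\eta\to0$, it converges to the space $Z_n$ of multiples of $z^{nd}$, which has dimension $\max\{0,k-(n-1)d\}$. Choose $\eta$ so that, for every interval $I\subseteq[0,T]$, each unit vector of $W_I$ is at distance less than $1/(\kappa\sqrt k)$ from $Z_{|I|}$.

Fix a round, and suppose that the $j$-th shortest lifetime among its columns has length $n$. Then $k-j+1$ columns lie within that distance of $Z_n$.

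If $k-j+1>\dim Z_n$, some combination of these columns with a unit coefficient vector has zero projection on $Z_n$. Its norm is less than $1/\kappa$. Since $\sigma_{\max}(M_t)\ge1$, this contradicts the condition bound. Hence $(n-1)d\le j-1$, that is, $n\le\lceil j/d\rceil$.

Spread the unit cost of each stored vector evenly over its lifetime. Every round receives at least $h(k,d)$, so
$$k+\sum_{t=1}^T r_t\ge(T+1)\,h(k,d).$$
Also $h(k,d)\ge\int_0^k(1+x/d)^{-1}dx=d\ln(1+k/d)$.

*Orthonormal upper bound.* Put $x=1+k/d$ and run Algorithm 2 with $a=\lfloor\log_2x\rfloor$. By (3), its average cost is at most
$$d\,(a-1+x/2^a)\le d\log_2x,$$
because $y-1\le\log_2y$ on $[1,2]$.

*Matching bound for large $\kappa$.* We first show that every schedule with short enough lifetimes can be realized.

**Lemma 2.** *For each slot $j$, partition time into intervals of length at most $\lceil j/d\rceil$. There are bases of the spaces $V_t$, with condition number at most $2\,k!$, in which slot $j$ is constant on each of its intervals.*

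*Proof.* Fill the slots in the order $j=k,\dots,1$. Let $I$ be an interval of slot $j$. By (2), for each $t\in I$ there is a unit vector $y_t\in W_I$ orthogonal to the $k-j$ vectors already assigned to round $t$.

Choose signs $\xi_t$ maximizing the norm of $x=\sum_{t\in I}\xi_ty_t$. Comparing with a single sign flip gives $\xi_t\langle x,y_t\rangle\ge1$. Also $\|x\|\le|I|\le j$. Store $x/\|x\|$ throughout $I$. In every round of $I$, its distance from the span of slots $j+1,\dots,k$ is at least $1/j$.

The singular values $\sigma_1\ge\dots\ge\sigma_k$ of $M_t$ therefore satisfy $\prod_i\sigma_i\ge1/k!$ and $\sum_i\sigma_i^2=k$. The case $k=1$ is trivial. Otherwise, the arithmetic–geometric mean inequality for $\sigma_1^2/2,\sigma_1^2/2,\sigma_2^2,\dots,\sigma_{k-1}^2$ gives $(\sigma_1/\sigma_k)\prod_i\sigma_i\le2$. ∎

Refreshing slot $j$ every $\lceil j/d\rceil$ rounds gives average cost $h(k,d)$.

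For the peak bound, put $i=\lceil j/d\rceil$ and $a=\lfloor\log_2i\rfloor$, and refresh slot $j$ when $t\equiv i\pmod{2^a}$. Each round refreshes at most $d$ slots for each value of $a$. ∎

### C. Proof of Theorem 3

Since $p\le 5k/2$, we have $\log(1+k/p)=\Omega(1)$. We may assume $l\ge k+s$, since otherwise the server can store a basis of the whole space.

*1) Upper bound.* Set
$$q=1+\Big\lfloor\frac{\max\{s,\varepsilon k/5\}}d\Big\rfloor,\qquad b=d(q-1).$$
Then $b\le p\le7dq$. Divide time into epochs of $q$ rounds.

For an epoch starting at $t_0$, put $S_t=V_{t_0}+\dots+V_t$, so that $\dim S_t\le k+b$. If $b\le s$, let $D=\{0\}$. Otherwise $1\le b\le\varepsilon k/5$, and we let $D$ be a uniformly random $b$-dimensional subspace of $V_{t_0}$.

In both cases $S_t\ominus D$ fits in the available slots. Its relative squared error on $G_t$ is
$$X_t=\|P_DG_t\|_F^2/\|G_t\|_F^2 .$$

For random $D$ and any unit vector $u$, the moments of the beta distribution give
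$$\mathbb E\|P_Du\|^{2j}\le\prod_{i=0}^{j-1}\frac{b+2i}{k+2i}\le k^{-j}\,\mathbb E(\chi_b^2)^j . \tag{5}$$
The variable $X_t$ is a convex combination of variables $\|P_Du\|^2$. Hence $\mathbb Ee^{kX_t/4}\le2^{b/2}$, and
$$\Pr[X_t>\varepsilon]\le(\sqrt2\,e^{-5/4})^b<2^{-b}\le 1/q. \tag{6}$$

*Case $w+1<q$.* At $t_0$, upload an orthonormal basis of $V_{t_0}\ominus D$. Extend it to a basis of $S_t\ominus D$ as the rounds arrive. This costs at most $k+b\le2k$ per epoch.

Whenever $X_t>\varepsilon$, store an orthonormal basis of $V_t$ for that round and then resume. Each such interruption costs $O(k)$, and by (6) their expected number per epoch is below one. The average cost is $O(k/q)=O(dk/p)$. This suffices because $dw\le p$.

*Case $w+1\ge q$.* By (6) and a union bound, a client that sees an entire epoch can choose one $D$ that works in all its rounds. Take $S_t\ominus D$ at the epoch's last round, and enlarge it to dimension $k+s$. This space meets the error target throughout the epoch.

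Consider two consecutive epochs, with choices $D,D'$, that meet at rounds $t,t+1$. Both of their spaces contain $V_t\cap V_{t+1}\cap D^\perp\cap D'^\perp$. The sequence of epoch spaces therefore has drift at most $s+d+2b\le3p$.

Apply Algorithm 2 to this sequence. Let $n$ be the largest power of two not exceeding $\min\{(w+1)/q,\,1+k/p\}$, so that each block is visible in its first round. By (3), the cost per original round is at most
$$\frac{2k}{nq}+\frac{3p\log_2n}{q}\le\frac{4k}{w+1}+28d+21d\log_2\Big(1+\frac kp\Big).$$
This suffices because $p+dw\le8d(w+1)$.

*2) Lower bound $\Omega(d)$.* With $G_t=P_t$, the error requirement implies
$$\operatorname{tr}\big(P_t(I-\hat P_t)\big)\le\varepsilon k,\qquad
\operatorname{tr}\big((I-P_t)\hat P_t\big)\le s+\varepsilon k,\qquad
\|\hat P_t-P_t\|_F^2\le2p. \tag{7}$$

Take $V_t=\operatorname{span}(e_{dt+1},\dots,e_{dt+k})$. The spaces at multiples of $\lceil k/d\rceil$ are mutually orthogonal, and each requires $\operatorname{tr}(P_t\hat P_t)\ge k/2$. A stored vector contributes at most one to the sum of these traces. The average cost is thus at least $k/(2\lceil k/d\rceil)\ge d/4$.

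This proves the lower bound when $k<74p$. From now on assume $k\ge74p$.

*3) The lookahead term.* Reset $b=d\lceil4p/d\rceil\in[4p,5p]$. Build a random stream from phases of $w+b/d$ rounds.

Starting at time $t_0$, a phase keeps the subspace fixed for $w$ rounds. It then removes a fresh uniformly random $b$-dimensional subspace $D\subseteq V_{t_0}$, at $d$ dimensions per round, and inserts directions orthogonal to $V_{t_0}$. The final subspace is orthogonal to $D$. Conditionally on $M_{t_0}$ and the past, $D$ is still uniform.

For each column $v$ of $M_{t_0}$, put $x_v=\|P_Dv\|^2$. By (7), these numbers sum to at least $b-\varepsilon k$. Those of the columns that survive the phase sum to at most $s+\varepsilon k$. The discarded columns therefore contribute at least $b-2p\ge b/2$.

By Cauchy–Schwarz, at least $b^2/(4\sum_vx_v^2)$ columns are discarded. By (5),
$$\mathbb E\sum_vx_v^2\le2k\cdot\frac{3b^2}{k^2}=\frac{6b^2}k .$$
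Jensen's inequality gives at least $k/24$ expected discards per phase. Total discards exceed total replacements by at most $2k$, so the average cost is at least
$$\frac{dk}{24(dw+5p)} .$$

*4) The logarithmic term.* We need a stream that forces replacements at many time scales, even under approximation.

**Lemma 3.** *Let $L\ge1$, let $\mu$ be a multiple of $d$, and suppose $n=\mu2^L\le k$. Consider strategies with orthonormal columns and unlimited lookahead.*

1. *If $\|\hat P_t-P_t\|_F^2\le\mu/(18L)$ in every round, the average cost is at least $dL/4$.*
2. *If $\|\hat P_t-P_t\|_{\rm op}<1/(3\sqrt L)$ in every round, it is at least $dL/2$.*

*Proof.* Put $X=\begin{pmatrix}0&0\\1&0\end{pmatrix}$ and $Z=\operatorname{diag}(1,-1)$, and define
$$A_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(L-j)}\otimes I_\mu,\qquad C=\frac1{\sqrt L}\sum_{j=1}^LA_j .$$
The matrix $C$ is strictly lower triangular. The identities $A_iA_j^\top+A_j^\top A_i=\delta_{ij}I$ give $CC^\top+C^\top C=I$.

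In $\mathbb R^n\oplus\mathbb R^n$, let $u_i=(0,e_i)$ and $f_i=(Ce_i,C^\top e_i)$. Each of these two families is orthonormal, and $\langle f_i,u_j\rangle=C_{ij}$ vanishes for $j\ge i$. Hence
$$U_i=\big((\mathbb R^n\oplus0)+\operatorname{span}(u_1,\dots,u_i)\big)\ominus\operatorname{span}(f_1,\dots,f_i)$$
defines $n$-dimensional spaces of drift one. For $0\le t\le n/d$, let $V_t$ be the orthogonal sum of $U_{dt}$ and a fixed external space of dimension $k-n$.

Bisect $[0,n/d]$ recursively. Let $[\alpha,\beta]$ be one of the $2^{j-1}$ intervals at level $j\in\{1,\dots,L\}$, with midpoint $t$. Let $E$ have columns $u_i$ for $d\alpha<i\le dt$, and let $F$ have columns $f_i$ for $dt<i\le d\beta$. Then
$$P_\alpha E=0,\qquad P_\beta F=0,\qquad F^\top P_tE=F^\top E=\pm L^{-1/2}I_{n/2^j}.$$
The last equality holds because only $A_j$ contributes to this block of $C$.

Split $\hat P_t=\Pi_1+\Pi_2+\Pi_3$ according to the lifetimes of the columns. The projector $\Pi_1$ collects those alive at $\alpha$, the projector $\Pi_2$ the remaining ones alive at $\beta$, and $\Pi_3$ the rest.

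Let $\Delta=\max_\tau\|\hat P_\tau-P_\tau\|$, in either norm. Then
$$\|\Pi_1E\|\le\|\hat P_\alpha E\|\le\Delta,\qquad \|\Pi_2F\|\le\|\hat P_\beta F\|\le\Delta .$$
It follows that $F^\top\Pi_3E$ is within $3\Delta$ of $\pm L^{-1/2}I_{n/2^j}$.

In case 1, the Eckart–Young theorem gives
$$\operatorname{rank}\Pi_3\ge \frac n{2^j}-9L\Delta^2\ge\frac n{2^j}-\frac\mu2\ge\frac n{2^{j+1}} .$$
In case 2, the matrix $F^\top\Pi_3E$ is invertible, so $\operatorname{rank}\Pi_3\ge n/2^j$.

A vector counted by $\Pi_3$ has a lifetime that contains $t$ and lies strictly inside $(\alpha,\beta)$. No lifetime has this property for two dyadic intervals. Summing over all intervals gives $nL/4$ such vectors in case 1 and $nL/2$ in case 2, within $n/d$ rounds.

This count is invariant under time reversal. Running the stream alternately forwards and backwards proves both claims. ∎

Take the largest $L$ with $37pL2^L\le k$, and put $\mu=d\lceil36pL/d\rceil\le37pL$. By (7), case 1 of Lemma 3 applies. The average cost is at least $dL/4=\Omega(d\log(1+k/p))$. Together with part 3, this proves the theorem. ∎

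### D. Proof of Theorem 4

The first bound is case 2 of Lemma 3, with $\mu=d$ and $L$ equal to the stated minimum. The second needs a different construction.

A *script of size $N$* is a sequence of $2N$ steps acting on a subspace of $\mathbb R^N$ that starts and ends as $\{0\}$. Of these steps, $N$ insert $e_1,\dots,e_N$ in order. Each other step is a *deletion*, which replaces the current subspace by one of its hyperplanes. Write $Q_0,\dots,Q_{2N}$ for the successive projectors.

A *cover* is a finite family of vectors $v$, of any lengths, with nonempty intervals $I_v\subseteq\{0,\dots,2N\}$, such that
$$\Big\|\sum_{v:\,t\in I_v}vv^\top-Q_t\Big\|_{\rm op}\le\theta\quad\text{for all }t .$$
Call $v$ *interior* if $I_v$ contains neither $0$ nor $2N$.

**Lemma 4.** *Let $\theta\le1/32$. For each $n\ge0$, there is a script of size $N_n=2^{2^n-1}$ for which every cover satisfies*
$$\sum_{v\ \mathrm{interior}}\|v\|^2\ge nN_n/8 .$$

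*Proof.* The case $n=0$ is trivial. Given a script of size $N=N_n$, we construct one of size $2N^2=N_{n+1}$.

Name the new coordinates $e_{ij},e'_{ij}$ for $1\le i,j\le N$, and put
$$\phi_{ij}=\frac{e_{ij}+e'_{ij}}{\sqrt2},\qquad\psi_{ij}=\frac{e_{ij}-e'_{ij}}{\sqrt2}.$$
*Row $i$* is a copy of the old script on $\phi_{i1},\dots,\phi_{iN}$. *Column $j$* is a copy on $\psi_{1j},\dots,\psi_{Nj}$. These $2N$ copies occupy mutually orthogonal spaces.

Advance all columns together, one old step at a time:

- A deletion is performed in each column in turn.
- The $i$-th insertion is performed by *phase $i$*. This phase runs row $i$ from start to finish, replacing its $j$-th insertion by the insertion of $e_{ij}$ and then of $e'_{ij}$. The pair supplies $\phi_{ij}$ to row $i$ and $\psi_{ij}$ to column $j$.

Call the $2N+1$ boundaries of these collective steps *synchronized times*.

Take a cover of the new script. Project it onto the space of one column and keep only the synchronized times. This gives a cover of the old script. So does projecting onto the space of row $i$ and keeping the times of phase $i$, except those in the middle of a pair.

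By induction, these projections account for squared length at least $2N\cdot nN/8$ among interior vectors. In the column spaces, they count only vectors alive at some synchronized time.

Now fix $i,j$. Let $\alpha,\beta$ be the endpoints of phase $i$, and let $t$ be the time between the insertions of $e_{ij}$ and $e'_{ij}$. Since $\psi_{ij}^\top Q_t\psi_{ij}=1/2$,
$$\sum_{v:\,t\in I_v}\langle v,\psi_{ij}\rangle^2\ge\tfrac12-\theta .$$

The vectors also alive at $\alpha$ contribute at most $\theta$, because $Q_\alpha\psi_{ij}=0$. For those also alive at $\beta$, use
$$Q_\beta\phi_{ij}=0,\qquad Q_te'_{ij}=0,\qquad \psi_{ij}=\phi_{ij}-\sqrt2\,e'_{ij}.$$
By Minkowski's inequality, they contribute at most $(1+\sqrt2)^2\theta<6\theta$.

The remaining vectors contribute at least $1/2-8\theta\ge1/4$. They live strictly inside phase $i$, so they are interior and their column components have not yet been counted. Summing over the $N^2$ orthonormal vectors $\psi_{ij}$ brings the total to at least
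$$\frac{2nN^2}8+\frac{N^2}4=\frac{(n+1)N_{n+1}}8 . \qquad ∎$$

Take $n=\lfloor\log_2\log_2(2k/d)\rfloor$, so that $dN_n\le k$. Run $d$ orthogonal copies of the script simultaneously. Pad their sum to dimension $k$ with an initial segment of a separate orthonormal family. The resulting stream has drift $d$ and returns to its starting subspace after $2N_n$ rounds, so it can be repeated.

In Model 3, the stored vectors of one period project to a cover of each copy. The squared lengths of the $d$ projections of a unit vector sum to at most one. By Lemma 4, each period therefore contains at least $dnN_n/8$ replacements. The average cost is at least $dn/16$. ∎

## References

[1] S. Zheng, Z. Zhang, Y. Deng, G. Min, and L. Cui, "Communication-efficient federated learning by exploiting spatio-temporal correlations of gradients," arXiv:2601.10491, 2026.

[2] A. Edin, M. Kieffer, M. Johansson, and Z. Chen, "Exploiting correlations in federated learning: Opportunities and practical limitations," arXiv:2604.14751, 2026.

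[3] D. P. Woodruff and S. Zhou, "Consistent low-rank approximation," arXiv:2603.02148, 2026.

[4] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *Proc. ICALP*, 2014.

[5] J. van den Brand, V. Kumar, and D. J. Zhang, "Dynamic rank, basis, and matching," arXiv:2605.09917, 2026.

[6] G. Carlsson and V. de Silva, "Zigzag persistence," *Found. Comput. Math.*, vol. 10, 2010.

[7] B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin, "Wavelet-like bases for the fast solution of second-kind integral equations," *SIAM J. Sci. Comput.*, vol. 14, 1993.

[8] X. Liu, H. Nassar, and K. Podgórski, "Splinets – efficient orthonormalization of the B-splines," arXiv:1910.07341, 2019.

[9] M. Brand, "Fast low-rank modifications of the thin singular value decomposition," *Linear Algebra Appl.*, vol. 415, 2006.

[10] R. Zimmermann, "A geometric note on subspace updates and orthogonal matrix decompositions under rank-one modifications," arXiv:1711.08235, 2017.

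[11] C. Arends et al., "Decomposing large unitaries into multimode devices of arbitrary size," *Phys. Rev. Research*, vol. 6, L012043, 2024.

[12] L.-S. Juhn and L.-M. Tseng, "Harmonic broadcasting for video-on-demand service," *IEEE Trans. Broadcast.*, vol. 43, 1997.

[13] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, 2003.

[14] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[15] H. W. Guggenheimer, A. S. Edelman, and C. R. Johnson, "A simple estimate of the condition number of a linear system," *College Math. J.*, vol. 26, 1995.

[16] R. Wilber, "Lower bounds for accessing binary search trees with rotations," *SIAM J. Comput.*, vol. 18, 1989.

[17] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.*, vol. 35, 2006.

[18] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, vol. 6, 1986.
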